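\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Om}{\Omega}
\newcommand{\lb}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\tr}{tr}

\title{\bf Generic non-resonance and controllability\\
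for interacting identical particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ identical quantum particles in dimension $d\ge2$, confined by a
bounded domain or by a growing potential. The pair interaction is fixed. It is
nonnegative, continuous, bounded at infinity and non-constant near the origin,
where it may have a singularity of order less than two; the Coulomb repulsion
is an example. Only the one-body potential $V$ is allowed to vary. We prove
that, for generic $V$ and for all $N$ at once, every eigenspace is an
irreducible representation of the permutation group, the one-body densities of
the eigenspaces are linearly independent, and the eigenvalues are algebraically
independent. For these interactions and dimensions, this proves Garrigue's
conjecture that potentials with non-degenerate bound states are dense. We also
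fix an arbitrary non-constant one-body controlled potential, bounded or
dominated by the square root of the confining one. For generic $V$, a single
scalar control then approximates, in the strong topology, every unitary operator
that commutes with the permutations. The proofs rest on analytic continuation
to a small tunnelling probe and on an induction on the number of particles.
\end{abstract}

\section{Introduction}

This paper is about the controlled Schr\"odinger equation of $N$ identical
particles,
\begin{equation}\label{main}
i\frac{\partial\Psi}{\partial t}
=\Big(\sum_{j=1}^N\big(-\Delta_{x_j}+V(x_j)+u(t)W(x_j)\big)
+\sum_{j<k}I(x_j-x_k)\Big)\Psi,\qquad u(t)\in U.
\end{equation}
The particles move in a domain $\Om\subset\R^d$, $d\ge2$. Either $\Om$ is
bounded and Dirichlet conditions are imposed, or $\Om=\R^d$ and the trap $V$
tends to infinity. The interaction $I$ is prescribed, the main example being
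$I(x)=1/|x|$.

For one particle, Chambrion, Mason, Sigalotti and Boscain \cite{CMSB} showed
that \eqref{main} is approximately controllable if the uncontrolled spectrum is
non-resonant and $W$ couples the eigenfunctions. Weaker conditions were found
in \cite{BCCS}. Mason and Sigalotti \cite{MS} proved that the eigenvalues are
$\Q$-linearly independent for generic $V$, and that the coupling condition is
generic in $V$ when $W$ is absolutely continuous and non-constant. Related
results are in \cite{Ner,PS}, and measurable $W$ in dimension one are treated
in \cite{CS}.

These theorems can be applied on the configuration space $\Om^N$, but they then
concern a generic function of $Nd$ variables, that is, an arbitrary $N$-body
force. The same is true of the theorems on generic simplicity of Albert
\cite{Albert} and Uhlenbeck \cite{Uh}. The abstract criterion of Chatzakou and
Helffer \cite{CH} assumes that each multiple eigenvalue splits at first order,
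which is not known for one-body perturbations. Morozov and Shelukhin \cite{MoSh}
recently obtained generic irreducibility of eigenspaces for finite group actions
on closed manifolds, with all invariant potentials as parameters. In
\eqref{main} the only parameter is one function of $d$ variables.

This restriction changes the problem. Without interaction, the energies are
sums of one-body energies. For $N\ge2$ they are resonant for every $V$, and no
control creates entanglement. So a proof has to use the interaction, although it
cannot vary it. Even generic simplicity appears to have been open: Garrigue
\cite[Section 1.4]{Gar}, motivated by density functional theory, conjectured
that for spinless fermions the potentials with a non-degenerate $k$-th
eigenvalue are dense among those for which this eigenvalue exists. The absence
of repeated energy gaps is also a standard hypothesis in quantum statistical
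mechanics \cite{vN,Rei}.

The aim of this paper is to settle these questions for the interactions
described in assumption (A2) below, which include the repulsive Coulomb, Yukawa
and Gaussian ones. Theorem~\ref{th-spec} states that for a generic trap the only
degeneracies are those forced by the permutations, and that the eigenvalues, for
all $N$ together, satisfy no polynomial relation with rational coefficients.
Theorem~\ref{th-control} states that, if $W$ is non-constant and satisfies the
growth bound (A3), then for a generic trap the permutation symmetry is the only
obstruction to approximate controllability. Both results hold for bounded as
well as for smooth perturbations of the trap.

We take from \cite{MS} the principle of propagating a spectral property
analytically along a large deformation of the potential. In \cite{MS} the
deformation leads to a solvable model along a path on which the spectrum stays
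simple. The existence of that path rests on a transversality property which
fails for non-interacting particles and is not available for interacting ones.
We use instead a deformation concentrated in a small ball around a point $b$.
It creates an almost decoupled well of adjustable depth, which acts like the
probe of a tunnelling experiment \cite{Bar}. At certain depths one particle
passes into the well, and the $N$-body eigenvalue has a conical singularity.
These depths are determined by the spectrum of the other $N-1$ particles in the
potential $V+I(\cdot-b)$. Since this potential depends on $b$, an induction on
$N$ shows that different eigenvalues become singular at different depths, so
that they cannot satisfy an analytic relation. The use of conical intersections
to exclude resonances is due to Boscain, Gauthier, Rossi and Sigalotti
\cite{BGRS}, who take their existence as a hypothesis.

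Section~\ref{s-frame} contains the assumptions and some preliminary facts. The
probe is analysed in Section~\ref{s-probe}. In Section~\ref{s-spec} we prove the
spectral theorem and deduce the result on Garrigue's conjecture.
Section~\ref{s-control} is devoted to controllability, and Section~\ref{s-concl}
to the cases left open.

\section{Mathematical framework}\label{s-frame}

\subsection{Notations and standing assumptions}

All potentials are real. We assume the following.
\begin{itemize}
\item[(A1)] $d\ge2$. Either $\Om\subset\R^d$ is nonempty, open, bounded and
connected and $V_0=0$, or $\Om=\R^d$ and $V_0\ge0$ is locally bounded and tends
to $+\infty$ at infinity.
\item[(A2)] $I:\R^d\to[0,+\infty]$ is even and continuous, satisfies
$I(x)\le C(1+|x|^{-\gamma})$ for some $0<\gamma<2$, and is not constant on any
neighbourhood of $0$.
\item[(A3)] $W$ is measurable on $\Om$, is not almost everywhere constant, and
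satisfies $W^2\le C(1+V_0)$.
\end{itemize}
The traps belong to $\cV=V_0+L^\infty(\Om)$, endowed with the $L^\infty$
distance. For a function $f$ on $\Om$ we write $\wh f=f(x_1)+\dots+f(x_N)$, and
we set
\[
H_N(V)=-\Delta+\wh V+\sum_{j<k}I(x_j-x_k)\qquad\text{on }L^2(\Om^N,\C).
\]
This operator is defined by its quadratic form on
$\{\Psi\in H^1_0(\Om^N)\mid\int\wh V_0|\Psi|^2<\infty\}$. The interaction is
infinitesimally form-bounded, and $H_N(V)$ has compact resolvent. By convention
$H_0(V)=0$, acting on $L^2(\Om^0)=\C$.

By (A3), $\wh W$ is bounded from the form domain to $L^2$. Hence
$H_N(V)+u\wh W$ is self-adjoint on the domain of $H_N(V)$ and has compact
resolvent. For a piecewise constant control $u:[0,T]\to U$, the propagator
$\mathbf U_N(u)$ of \eqref{main} is the corresponding product of unitary groups.
All these operators commute with the action of the permutation group $S_N$. The
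\emph{type} of an irreducible representation is its isomorphism class.

The induction requires some additional fixed potentials. Write
$I_b=I(\cdot-b)$. A \emph{shift} is a function $Y=I_{b_1}+\dots+I_{b_n}$ on
$\Om$, where $n\ge0$ and the \emph{centres} $b_j\in\Om$ need not be distinct. A
\emph{system} is a pair $(N,Y)$ with $N\ge1$; it stands for the family of
operators $H_N(V+Y)$, $V\in\cV$. Their ordered eigenvalues are continuous in $V$
and in the centres. Indeed, $b\mapsto I_b$ is continuous in $L^p_{\rm loc}$ for
some $p>d/2$, and $I$ is bounded at infinity.

\subsection{Basic facts}

Given a shift, let $\Sigma\subset\Om^N$ be the set where two particles coincide
or one of them is at a centre. It is contained in a finite union of affine
subspaces of codimension $d\ge2$. So it has zero capacity, and
$\Om^N\setminus\Sigma$ is connected.

\begin{lem}\label{regular}
An eigenfunction $\Psi$ of $H_N(V+Y)$ is continuous outside $\Sigma$ and nonzero
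almost everywhere. Away from the centres, $b\mapsto\Psi(b,\cdot)$ is continuous
with values in $L^2(\Om^{N-1})$. The lowest eigenvalue is simple.
\end{lem}

\begin{proof}
Outside $\Sigma$ the potential is locally bounded, which gives continuity. On a
connected open set, a solution of a Schr\"odinger equation with locally bounded
potential which vanishes on a set of positive measure is zero \cite{FG,Simon}.
Since the potential is bounded below, the semigroup is dominated by the free
heat semigroup, and $|\Psi|\le Ce^{\Delta}|\Psi|$. By the Cauchy--Schwarz
inequality in the first variable, $|\Psi(x,y)|\le m(y)$ for some
$m\in L^2(\Om^{N-1})$. The second assertion follows by dominated convergence.
Finally, the positive and negative parts of a real ground state are ground
states or zero. One of them must therefore vanish, and so two real ground states
cannot be orthogonal.
\end{proof}

The next lemma is a version of the classical irreducibility of the $N$-particle
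representations of the diffeomorphism group \cite{VGG}.

\begin{lem}\label{central}
A spectral projection $P$ of $H_N(V+Y)$ which commutes with $\wh f$ for every
$f\in L^\infty(\Om)$ is a sum of isotypic projections of $S_N$.
\end{lem}

\begin{proof}
Countably many functions $\wh f$ separate the orbits of $S_N$ in $\Om^N$. Hence
$P$ commutes with every bounded symmetric function, and has the form
\[
(P\Psi)(\mathbf x)=\sum_{\sigma\in S_N}p_\sigma(\mathbf x)\Psi(\sigma\mathbf x)
\]
with bounded real coefficients. Let $D\subset\Om^N\setminus\Sigma$ be a ball
whose images under $S_N$ are disjoint, and let $v,w\in C_c^\infty(D)$ be real.
The projection $P$ preserves the form domain, so $p_\sigma\in H^1_{\rm loc}(D)$.
It is also symmetric with respect to the form. Apply this to $v\circ\sigma^{-1}$
and $w$. The potential terms cancel, and we get
\[
0=\int\nabla(p_\sigma v)\cdot\nabla w-\nabla v\cdot\nabla(p_\sigma w)
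=\int\nabla p_\sigma\cdot(v\nabla w-w\nabla v).
\]
Taking for $w$ the product of $v$ by a coordinate gives
$\int v^2\nabla p_\sigma=0$ for all $v$. Thus $p_\sigma$ is constant on the
connected set $\Om^N\setminus\Sigma$. Consequently $P$ belongs to the algebra
generated by $S_N$. As it commutes with $S_N$, it is central in that algebra.
\end{proof}

We also use the branching rule for $S_N$ \cite[Section 2.8]{Sagan}. Irreducible
representations correspond to Young diagrams. Restriction to $S_{N-1}$ gives the
sum, without repetition, of the diagrams obtained by removing a box. Induction
from $S_{N-1}$ to $S_N$, denoted by $\Ind$, gives the sum, without repetition,
of those obtained by adding a box.

\begin{lem}\label{branching}
Let $\cE\ne0$ be a finite-dimensional representation of $S_N$ which embeds in
$\Ind\cT$ for every irreducible component $\cT$ of its restriction to $S_{N-1}$.
Then $\cE$ is irreducible, or $N=2$ and $\cE$ is the sum of the trivial and the
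sign representations.
\end{lem}

\begin{proof}
The components of $\cE$ are pairwise non-isomorphic, and they all have the same
restriction to $S_{N-1}$. Two distinct diagrams with $N$ boxes contain at most
one common diagram with $N-1$ boxes. If $\cE$ is reducible, each component
therefore has a single removable box, and is a rectangle. For $N\ne2$ a
rectangle with $N$ boxes is determined by the diagram left after removing its
corner.
\end{proof}

\subsection{Genericity: topologies and eigenvalue sheets}

Let $\cX$ be a real Fr\'echet space which contains $C_c^\infty(\Om)$ and is
continuously embedded in $L^\infty(\Om)$. Examples are $L^\infty(\Om)$, the
smooth functions with bounded derivatives, and the Schwartz space if
$\Om=\R^d$. A property is \emph{generic} in $V_0+\cX$ if it holds on a countable
intersection of open dense subsets.

\begin{defn}
A \emph{sheet} of the system $(N,Y)$ on an open ball $\cO\subset\cV$ is a
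continuous function $\lb:\cO\to\R$ such that $\lb(V)$ is an eigenvalue of
$H_N(V+Y)$ whose multiplicity does not depend on $V$. It is \emph{equivalent} to
a sheet $\lb'$ of $(N',Y')$ if $N=N'$, $Y-Y'$ is a constant $c$, and
$\lb-\lb'=Nc$.
\end{defn}

The spectral projection of an isolated finite group of eigenvalues is analytic
in $V$, and so is every symmetric polynomial in these eigenvalues
\cite[Chapter VII]{Kato}. In particular a sheet $\lb$ and its eigenprojection
$P$ are analytic. The representation of $S_N$ on the range of $P$ is constant up
to isomorphism. Two sheets of one system which agree at a point agree on $\cO$.
Differentiating $(H_N(V+Y)-\lb)P=0$ gives $P\wh fP=d\lb(f)P$. Thus
\[
d\lb(f)=\int_\Om f\rho,
\]
where the \emph{density} $\rho$ is defined by $\int f\rho=\la\Psi,\wh f\Psi\ra$
for any unit vector $\Psi$ of the eigenspace. Equivalent sheets have the same
density.

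Let $\cU_m\subset\cV$ be the open set of those $V$ for which the first $m$
distinct eigenvalues of each of $H_1(V),\dots,H_m(V)$ extend to sheets near $V$.
The following lemma reduces genericity in $V_0+\cX$ to statements about sheets.

\begin{lem}\label{reduction}
{\rm(a)} Let $g$ be analytic on a ball $\cO\subset\cV$ centred at
$V\in V_0+\cX$, and continuous along sequences which converge almost everywhere
in $\cO$. If $g$ vanishes on a neighbourhood of $V$ in $V_0+\cX$, then $g=0$
on $\cO$.

{\rm(b)} The set $\cU_m\cap(V_0+\cX)$ is open and dense in $V_0+\cX$.
\end{lem}

\begin{proof}
(a) By analyticity along rays, $g$ vanishes on $\cO\cap(V+C_c^\infty(\Om))$.
Every point of $\cO$ is an almost everywhere limit of points of this set.

(b) Consider the countably many closed subsets of $V_0+\cX$ on which two given
ordered eigenvalues of some $H_N$ coincide. Their boundaries are nowhere dense.
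Let $V$ avoid all these boundaries, and consider the group of eigenvalues
issuing from an eigenvalue of $H_N(V)$. Its variance is analytic on a ball and
vanishes near $V$ in $V_0+\cX$. Since the resolvent is compact, bounded almost
everywhere convergence of the perturbations implies norm resolvent convergence.
So (a) applies, and the group is a sheet.
\end{proof}

\section{Identities between sheets persist in the presence of a probe}
\label{s-probe}

Throughout this section we fix $V\in\cV$, finitely many systems, and a closed
ball $\overline{B(b,R)}\subset\Om$ which contains none of their centres. For
$0<r<R/2$ and $\al\in\R$ set
\[
B=B(b,r),\qquad \Om_r=\Om\setminus\overline B,\qquad
Z_\al=V1_{\Om_r}+\al1_B .
\]

\subsection{The probe and its levels}

Let $(N,Y)$ be one of the systems. Let $\cD$ be the space of functions which are
of class $H^1$ on each of the $2^N$ products of copies of $B$ and $\Om_r$,
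satisfy the Dirichlet condition on $\partial\Om$, and have
$\int\wh V_0|\Psi|^2<\infty$. On $\cD$ consider the form
\[
q_\al(\Phi,\Psi)=\int_{(B\cup\Om_r)^N}\nabla\overline\Phi\cdot\nabla\Psi
+\Big(\wh Z_\al+\wh Y+\sum_{j<k}I(x_j-x_k)\Big)\overline\Phi\Psi .
\]
For $t\in\R$ let $\cD_t\subset\cD$ be defined by the following condition in each
variable: the trace on $\partial B$ from outside is $t$ times the trace from
inside. Denote by $K(\al,t)$ the self-adjoint operator of $q_\al$ on $\cD_t$.
For complex $\al$ put $K(\al,t)=K(0,t)+\al\wh{1_B}$. Note that
$K(\al,1)=H_N(Z_\al+Y)$.

This family is analytic. To see it, let $E$ be the operator on $L^2(\Om)$ which
vanishes on $L^2(\Om_r)$ and maps $L^2(B)$ to $L^2(\Om_r)$ by inversion in the
sphere $\partial B$, followed by a cut-off supported in $B(b,2r)$ and equal to
$1$ near $\partial B$. Write $E_j$ for its action on $x_j$. Each $E_j$ is bounded
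on $L^2$ and on $\cD$, and $E_j^2=0$. Therefore
\[
T_t=\prod_{j=1}^N(1+tE_j)=1+t\wh E+O(t^2),\qquad \wh E=\sum_{j=1}^N E_j,
\]
is invertible and maps $\cD_0$ onto $\cD_t$. The form
$(q_\al-z)(T_t\cdot,T_t\cdot)$ defines an operator $A:\cD_0\to\cD_0^*$ which is
polynomial in $(\al,t,z)$, and $(K(\al,t)-z)^{-1}=T_tA^{-1}T_t^*$. Hence the
resolvent is jointly analytic, even as an operator from $L^2$ to $\cD$.

At $t=0$ the ball decouples, with the Neumann condition inside and the Dirichlet
condition outside:
\[
K(\al,0)=\bigoplus_{\ell=0}^N(K_\ell+\ell\al),
\]
where $K_\ell$ acts on the configurations with exactly $\ell$ particles in $B$.
We call an eigenspace of $K_\ell$ a \emph{level of order $\ell$}. Its
\emph{energy} is the corresponding eigenvalue of $K_\ell+\ell\al$. A level is
\emph{isolated at $\al$} if no other level of the same system has the same
energy. This holds for all $\al\in\C$ outside a closed discrete subset of $\R$.
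Near such a point $(\al,0)$, the level gives rise to a group of eigenvalues of
$K$, with an analytic Riesz projection and an analytic mean.

We shall follow three kinds of identities between such projections $P^i$ and
means $\lb^i$:
\begin{align}
(K-\lb^0)P^0&=0,\tag{U}\label{U}\\
\lb^0&=F(\lb^1,\dots,\lb^m),\tag{R}\label{R}\\
P^0\,\wh W P^1&=0.\tag{D}\label{D}
\end{align}
They say that a group is unsplit, that several groups are related, and that two
groups are decoupled. In \eqref{R} the groups may belong to different systems,
and $F$ is analytic near the values under consideration.

We say that an identity \emph{holds for} given levels if it holds near $(\al,0)$
for one $\al$ at which all of them are isolated. It then holds near $(\al,0)$
for every such $\al$, because its Taylor coefficients in $t$ are holomorphic in
$\al$ on a connected set.

\begin{lem}\label{limits}
As $r\to0$, the ordered eigenvalues of the restriction of $K_\ell$ to
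$B^\ell\times\Om_r^{N-\ell}$ converge to those of
\[
H_{N-\ell}(V+Y+\ell I_b)+\ell Y(b)+\tbinom\ell2I(0).
\]
The last term is absent if $\ell\le1$. If it is infinite, all eigenvalues tend
to $+\infty$; if $\ell=N$, all those after the first do. The spectral subspaces
converge in $L^2$, a function $\tau$ on $\Om^{N-\ell}$ being identified with
$|B|^{-\ell/2}1\otimes\tau$. For $\ell=0$ the same holds with the Neumann
condition on $\partial B$ in place of the Dirichlet one.
\end{lem}

\begin{proof}
This is the usual argument for small holes; compare \cite{RT}. If $\ell\ge2$ and
$I(0)=\infty$, the interaction tends uniformly to $+\infty$. In the other cases,
$C_c^\infty((\Om\setminus\{b\})^{N-\ell})$ is a form core for the limit
operator, since $d\ge2$. Its elements are test functions for small $r$, and
their energies converge.

Conversely, take a sequence with $r\to0$ and with bounded norms and energies. In
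the Dirichlet case, extend it by zero in the outer variables and average it over
$B^\ell$. By the Poincar\'e inequality, averaging changes it by $O(r)$ in $L^2$.
In the Neumann case, extend it across the hole in each variable. We use for this
the rescaling of a fixed extension operator from an annulus, which is bounded on
$L^2$ and on $H^1$ and preserves constants; its bounds are then uniform in $r$.
In all cases we obtain a bounded sequence in the limit form domain. A
subsequence converges weakly in that space and strongly in $L^2$. By lower
semicontinuity, after truncating the nonnegative singular potentials, the energy
of the limit is at most the lower limit of the energies. The min--max principle
gives the convergence of the eigenvalues, and the limits of eigenfunctions are
eigenfunctions.
\end{proof}

\begin{prop}\label{transfer}
Consider finitely many sheets of the given systems, defined near $V$, with
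eigenspaces $\cE^i$ at $V$. For small $r$ there are levels $\cE^i_r$ of order
$0$, converging to $\cE^i$, each of which satisfies \eqref{U}. If the sheets
satisfy an identity \eqref{R} or \eqref{D} near $V$, then for small $r$ it holds
for these levels.
\end{prop}

\begin{proof}
Choose $n$ larger than the indices of all the eigenvalues involved, counted with
multiplicity. Choose $\delta>0$ much smaller than the gaps around them and than
the radius of analyticity of $F$. Call a deformation of the operators
\emph{close} if it moves their first $n$ eigenvalues by less than $\delta$.
Along a close deformation the groups of eigenvalues remain isolated. If the
deformation is analytic and its parameter set is connected, the identities
spread from any nonempty open set of parameters to all of them. They all hold
near $V$, since \eqref{U} is true for any sheet.

Let $\al_*>0$ be so large that, for each system, $\al_*-N\|V^-\|_\infty$ exceeds
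the $n$-th eigenvalue of $H_N(V+Y)$. Let $\al\in[\al_*,\al_*+1]$. We use three
deformations.

First, the segment from $V$ to $Z_\al$ is close for small $r$, because the
perturbation is uniformly bounded and supported in $B$. The identities therefore
hold on a neighbourhood of $Z_\al$ in $\cV$.

Second, take $\theta_k\in C_c^\infty(B)$ with $0\le\theta_k\le1$ and
$\theta_k\to1_B$ pointwise, and put $h_k=t^{-\theta_k}$ for $t>0$. The potential
$Z_\al+\Delta h_k/h_k\in\cV$ is analytic in $t$ and equals $Z_\al$ at $t=1$. The
substitution $\Psi=v\prod_jh_k(x_j)$ turns its Rayleigh quotient into
\[
\frac{\int\big(|\nabla v|^2+(\wh Z_\al+\wh Y+\sum_{i<j}I(x_i-x_j))|v|^2\big)
\prod_jh_k(x_j)^2}{\int|v|^2\prod_jh_k(x_j)^2}.
\]
The weight lies between $1$ and $t^{-2N}$. By the min--max principle, the
deformation is close, uniformly in $k$, on an interval around $t=1$. So the
identities hold on that interval. As $k\to\infty$, the weights converge almost
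everywhere with uniform upper and lower bounds. Since the form domain is fixed
and compactly embedded in $L^2$, the eigenvalues and the spectral projections
converge. The matrix elements of $\wh W$ converge too, because $\wh W\Psi$ stays
bounded in $L^2$ by (A3). The limit of $h_k$ is $1/t$ in $B$ and $1$ outside, so
the limit operator is $K(\al,t)$. The identities thus hold for $K(\al,t)$ when
$t$ is near $1$.

Third, let $t$ range over $[0,1]$. The space $\cD_t$ contains the Dirichlet form
domain on $\Om_r^N$ and is contained in $\cD$. On $\cD$ the form decouples. Its
parts with a particle in $B$ lie above $\al_*-N\|V^-\|_\infty$, and the
remaining part is the Neumann problem of Lemma~\ref{limits}. By that lemma and
the min--max principle, this deformation is close for small $r$.

The identities therefore hold on $[\al_*,\al_*+1]\times[0,1]$. At $t=0$ the
groups belong to the block $\ell=0$, and by \eqref{U} each is a single level.
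\end{proof}

\subsection{The crossing of two levels}

Fix $r$. Let $\cE$ and $\cF$ be levels of orders $0$ and $1$ of the same system.
Their energies take a common value $\lb$ at exactly one point $\al_0\in\R$. The
crossing is \emph{simple} if no third level has energy $\lb$ at $\al_0$. Define
$\Gamma:\cE\to\cF$ by
\[
\la\Phi,\Gamma\Psi\ra=(q_{\al_0}-\lb)(\wh E\Phi,\Psi),
\qquad\Phi\in\cF,\ \Psi\in\cE .
\]
This map commutes with $S_N$.

\begin{lem}\label{crossing}
Assume that the crossing is simple.
\begin{itemize}
\item[\rm(a)] If $\cE$ satisfies \eqref{U}, then $\Gamma^*\Gamma$ is scalar. If
$\cF$ satisfies \eqref{U}, then $\Gamma\Gamma^*$ is scalar.
\item[\rm(b)] Suppose that \eqref{R} holds, with $\cE$ on the left and, on the
right, levels of order $0$ which are isolated at $\al_0$. Then $\Gamma=0$.
\item[\rm(c)] Suppose that $\Gamma$ is bijective. Then \eqref{U} holds for $\cE$
if and only if it holds for $\cF$. The same is true of \eqref{D}, the second
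level being any fixed level isolated at $\al_0$.
\end{itemize}
These statements remain true after restriction to an isotypic component
of $S_N$.
\end{lem}

\begin{proof}
Put $s=\al-\al_0$, and let $(s,t)$ be real and small. Let $P$ be the spectral
projection of $K(\al,t)$ for the eigenvalues near $\lb$. For
$\Psi\in\cE\oplus\cF$ we have $T_t^{-1}P\Psi=\Psi+O(|s|+|t|)$ in $\cD_0$, and
$(q_{\al_0}-\lb)(\cdot,\Psi)$ vanishes on $\cD_0$. Hence, for
$\Phi,\Psi\in\cE\oplus\cF$,
\begin{align*}
(q_\al-\lb)(P\Phi,P\Psi)={}&s\la\Phi,\wh{1_B}\Psi\ra
+t(q_{\al_0}-\lb)(\wh E\Phi,\Psi)\\
&+t(q_{\al_0}-\lb)(\Phi,\wh E\Psi)+O(s^2+t^2).
\end{align*}
The operator $\wh E$ lowers the number of particles in $B$ by one. So, up to
$O(s^2+t^2)$, the eigenvalues of $K-\lb$ near $0$ are those of
\begin{equation}\label{matrix}
\begin{pmatrix}0&t\Gamma^*\\ t\Gamma&s\end{pmatrix}.
\end{equation}
The same computation shows that the mean associated with a level of order $0$
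isolated at $\al_0$ is constant up to $O(s^2+t^2)$.

For $s>0$, the matrix \eqref{matrix} has $\dim\cE$ eigenvalues $\le0$ and
$\dim\cF$ eigenvalues $\ge s$. Thus, in a small sector $|t|<2s<s_0$, the
eigenvalues of $K$ near $\lb$ form two separated groups. Near $t=0$ the lower
group issues from $\cE$ and the upper one from $\cF$. By analyticity, the
identities assumed in (a) and (b) hold in the whole sector. On the ray $t=s$,
the eigenvalues of the two groups are
\[
\lb+\tfrac s2\big(1-\sqrt{1+4c}\big)+O(s^2)
\quad\text{and}\quad
\lb+\tfrac s2\big(1+\sqrt{1+4c'}\big)+O(s^2),
\]
where $c$ and $c'$ run through the eigenvalues of $\Gamma^*\Gamma$ and of
$\Gamma\Gamma^*$. This gives (a). In case (b) the mean of the lower group is
constant up to $O(s^2)$, so every $c$ is zero.

If $\Gamma$ is bijective, the lower and upper halves of the spectrum of
\eqref{matrix} are at distance $(s^2+4t^2\min c)^{1/2}$, with $\min c>0$. The
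projection on the lower half of the group is then analytic on a punctured disc
around $(s,t)=(0,0)$, which is connected. On the axis $t=0$ its range is $\cE$
for $s>0$ and $\cF$ for $s<0$. This proves (c). All the operators used commute
with $S_N$, whence the last assertion.
\end{proof}

\subsection{A small probe detects the value of the eigenfunction at $b$}

Let $\cE$ be an eigenspace of $H_N(V+Y)$ whose eigenvalue $\lb$ extends to a
sheet, and let $\cE_r$ be the level given by Proposition~\ref{transfer}. For
small $r$ it is isomorphic to $\cE$ as a representation of $S_N$.

Let $\cT$ be an eigenspace of $H_{N-1}(V+Y+I_b)$, with eigenvalue $\nu$, which
is irreducible under $S_{N-1}$. By Lemma~\ref{limits}, it is the limit of
spectral subspaces $\cT_r$ on $B\times\Om_r^{N-1}$. For small $r$ these are
irreducible too, so each is a single eigenspace. The images of $\cT_r$ under
$S_N$ span a level
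\[
\cF_r\simeq\Ind\cT
\]
of order $1$. It crosses $\cE_r$ at a point which tends to $\lb-\nu-Y(b)$. We
say that $\cE$ and $\cT$ are \emph{coupled} if
$\la\tau,\Psi(b,\cdot)\ra\ne0$ for some $\tau\in\cT$ and $\Psi\in\cE$.

\begin{lem}\label{flux}
If $\cE$ and $\cT$ are coupled, then $\Gamma:\cE_r\to\cF_r$ is nonzero for all
small $r$.
\end{lem}

\begin{proof}
Take $b$ as the origin, and write $x=x_1$, $y=(x_2,\dots,x_N)$. Choose
$\Psi_r\in\cE_r$ and $\Phi_r\in\cT_r$ converging to $\Psi$ and $\tau$. Let
$\lb_r$ be the energy of $\cE_r$. Set
\[
G_r(s)=\int_r^s\sigma^{1-d}\,d\sigma,\qquad \kappa_r=\frac{r^{1-d}}{G_r(R)}.
\]
Since $d\ge2$, we have $G_r(s)/G_r(R)\to1$ as $r\to0$, for every fixed $s>0$.

We first bound $f_r(x)=\|\Psi_r(x,\cdot)\|$. Let $\Delta_r$ be the Dirichlet
Laplacian of $\Om_r$. Semigroup domination and Minkowski's inequality give
$f_r\le v_r:=Ce^{\Delta_r}f_r$. The operators $e^{\Delta_r/2}:L^2\to L^\infty$
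are bounded uniformly in $r$, so $|v_r|+|\Delta v_r|\le C_1$. Moreover $v_r=0$
on $\partial B$. On $r<|x|<R$, compare $v_r$ with the supersolution
$C_2G_r(|x|)/G_r(R)-C_1(|x|^2-r^2)/(2d)$, where $C_2$ is large and independent
of $r$. We obtain
\begin{equation}\label{barrier}
\|\Psi_r(x,\cdot)\|\le C_2\,G_r(|x|)/G_r(R),\qquad r<|x|<R .
\end{equation}

Let $\chi\in C_c^\infty(\Om_r^{N-1})$ vanish near the collisions and the
centres, and put $g_r(x)=\la\chi,\Psi_r(x,\cdot)\ra$. (For $N=1$, $\chi$ is a
scalar.) If $Q(x,y)$ denotes the total potential, then
\begin{equation}\label{slice}
\Delta g_r(x)=\big\la(-\Delta_y+Q(x,\cdot)-\lb_r)\chi,\Psi_r(x,\cdot)\big\ra .
\end{equation}
For $x$ near $\partial B$, the function $Q(x,\cdot)$ is bounded on the support
of $\chi$. So $\Delta g_r$ is bounded there and $g_r$, which vanishes on
$\partial B$, is $C^1$ up to $\partial B$. By \eqref{barrier}, its radial
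derivative on $\partial B$ satisfies $|\partial_ng_r|\le C_2\kappa_r\|\chi\|$.
Since such $\chi$ are dense in $L^2$, this defines vectors
$\partial_n\Psi_r(x)\in L^2(\Om_r^{N-1})$ with
\begin{equation}\label{normal}
\|\partial_n\Psi_r(x)\|\le C_2\kappa_r,\qquad x\in\partial B.
\end{equation}
For $\Theta=a(x)\chi(y)$, with $a$ smooth up to $\partial B$ and vanishing for
$|x|$ near $R$ and beyond, Green's formula gives
\[
(q_\al-\lb_r)(\Theta,\Psi_r)
=-\int_{\partial B}\la\Theta(x,\cdot),\partial_n\Psi_r(x)\ra .
\]
The function $\wh E\Phi_r=E_1\Phi_r$ is a limit in $\cD$ of sums of such
products, because the singular set has zero capacity. Its trace on $\partial B$
is that of $\Phi_r$. Therefore
\begin{equation}\label{green}
\la\Phi_r,\Gamma\Psi_r\ra
=-\int_{\partial B}\la\Phi_r(x,\cdot),\partial_n\Psi_r(x)\ra .
\end{equation}

Now fix $\chi$ as above, independent of $r$ and supported in
$(\Om\setminus\{0\})^{N-1}$. By \eqref{barrier} and \eqref{slice}, $\Delta g_r$
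is bounded uniformly in $r$ on $r<|x|<R_\chi$, for some $R_\chi>0$. Integrating
the equation for the spherical mean $\bar g_r$, we find
\[
\bar g_r(s)=\frac{\bar g_r'(r)}{\kappa_r}\,\frac{G_r(s)}{G_r(R)}+O(s^2),
\qquad r<s<R_\chi,
\]
uniformly in $r$. By interior estimates, $g_r(x)\to\la\chi,\Psi(x,\cdot)\ra$
locally uniformly in $0<|x|<R_\chi$. Letting $r\to0$ and then $s\to0$, we get
$\bar g_r'(r)/\kappa_r\to\la\chi,\Psi(0,\cdot)\ra$. In view of \eqref{normal},
the mean of $\kappa_r^{-1}\partial_n\Psi_r$ over $\partial B$ converges weakly
to $\Psi(0,\cdot)$.

Finally, $\|\nabla_x\Phi_r\|$ is bounded. By the trace and Poincar\'e
inequalities on $B$, the mean over $\partial B$ of
$\||B|^{1/2}\Phi_r(x,\cdot)-\tau\|^2$ tends to $0$. Together with
\eqref{normal} and \eqref{green}, this yields
\[
-\frac{|B|^{1/2}}{\kappa_r|\partial B|}\,\la\Phi_r,\Gamma\Psi_r\ra
\longrightarrow\la\tau,\Psi(0,\cdot)\ra\ne0 .\qedhere
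\]
\end{proof}

\section{The many-body spectrum is generically non-resonant with respect to $V$}
\label{s-spec}

\begin{theorem}\label{th-spec}
Assume {\rm(A1)} and {\rm(A2)}. Generically with respect to $V\in V_0+\cX$, the
family of all eigenspaces of all the operators $H_N(V)$, $N\ge1$, has the
following properties.
\begin{itemize}
\item[\rm(i)] Each eigenspace is an irreducible representation of the
corresponding group $S_N$.
\item[\rm(ii)] The densities of the eigenspaces are linearly independent.
\item[\rm(iii)] The eigenvalues, taken once for each eigenspace, are
algebraically independent over $\Q$.
\end{itemize}
\end{theorem}

In particular, the spectrum of spinless bosons or fermions is generically simple
and non-resonant. For electrons, Schur--Weyl duality turns (i) into the
statement that each energy level is a single spin multiplet. Property (ii) means
that any finite set of levels can be moved independently by changing the trap.
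It is a many-body counterpart of the generic independence of squared
eigenfunctions, proved with respect to the domain in \cite{PS}.

The theorem follows from a statement which includes the shifts and can be proved
by induction.

\begin{prop}\label{sheets}
For every $N\ge1$, the sheets of the systems with at most $N$ particles, on any
ball $\cO\subset\cV$, have the following properties.
\begin{itemize}
\item[\rm(a)] The eigenspace of a sheet is irreducible.
\item[\rm(b)] The densities of finitely many pairwise inequivalent sheets are
linearly independent on an open dense subset of $\cO$.
\end{itemize}
\end{prop}

The interaction enters the proof through the next lemma. Fix finitely many
distinct systems $(N_i,Y_i)$, $i\ge0$, with $N_i\le N_0=N$. Assume that two of
the shifts are equal whenever they differ by a constant. Let $\Om'$ be $\Om$
minus their centres. For $(V,b)\in\cV\times\Om'$, consider the quadruples
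$(i,\ell,\lb,\nu)$ such that
\[
1\le\ell\le N_i,\qquad \lb\in\sigma\big(H_{N_i}(V+Y_i)\big),\qquad
\nu\in\sigma\big(H_{N_i-\ell}(V+Y_i+\ell I_b)\big),
\]
with $\ell=1$ if $I(0)=\infty$. Set
\[
\al(i,\ell,\lb,\nu)=\frac1\ell\Big(\lb-\nu-\tbinom\ell2I(0)\Big)-Y_i(b).
\]
By Lemma~\ref{limits}, these numbers are the limits of the points where a level
of order $0$ meets a level of order $\ell$.

\begin{lem}\label{distinct}
If $N\ge2$, assume that Proposition~\ref{sheets} holds for $N-1$. Then, for
generic $V\in\cV$, all eigenvalues of the operators $H_{N_i}(V+Y_i)$ extend to
sheets, and there is a dense set of points $b\in\Om'$ such that:
\begin{itemize}
\item[\rm(1)] the eigenspaces of $H_{N-1}(V+Y_0+I_b)$ are irreducible;
\item[\rm(2)] $\al(0,1,\lb,\nu)=\al(i,\ell,\lb',\nu')$ only if
$(i,\ell,\lb',\nu')=(0,1,\lb,\nu)$.
\end{itemize}
\end{lem}

We call such points $b$ \emph{admissible}. At an admissible point, consider
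levels $\cE_r$ and $\cF_r$ of the system $(N,Y_0)$ as in Lemma~\ref{flux}. By (2)
and Lemma~\ref{limits}, their crossing is simple for small $r$. For the same
reason, the levels of order $0$ coming from any fixed finite set of other
eigenspaces are isolated at that crossing.

\begin{proof}[Proof of Lemma~\ref{distinct}]
Number all eigenvalues in increasing order, with multiplicity. They and the
numbers $\al(i,\ell,\lb,\nu)$ then form a countable family of continuous
functions of $(V,b)$. The boundary of the set where two of these functions agree
is closed and nowhere dense. Since $\Om'$ has a countable base, the
Kuratowski--Ulam theorem shows that, for generic $V$, the pair $(V,b)$ avoids
all these boundaries for generic $b$. At such a pair, every equality between two
of the functions persists on a neighbourhood. In particular all multiplicities
are locally constant, so all the eigenvalues extend to sheets. The induction
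hypothesis gives (1), which is trivial for $N=1$.

Suppose that the equality in (2) holds at $(V,b)$. It then holds on a product of
balls $\cO\times O$ on which $\lb,\lb',\nu,\nu'$ have constant multiplicities.

If $N=1$, it reads $\lb-Y_0(b)=\lb'-Y_i(b)$. Differentiating in $V$ gives
$\varphi^2=\varphi'^2$ for real normalized eigenfunctions $\varphi$ and
$\varphi'$. So $\varphi=\pm\varphi'\ne0$ near almost every point, and the
eigenvalue equations give $Y_0-\lb=Y_i-\lb'$. Hence $i=0$ and $\lb=\lb'$.

Let $N\ge2$. We claim that the functions $I_a$, $a\in O$, fall into infinitely
many classes modulo constants. Each class corresponds to a relatively closed
subset of $O$. If there were finitely many, there would be only one, by
connectedness. Then $I_a-I_{a'}$ would be constant on $\Om$ for all $a,a'\in O$.
Its value at $(a+a')/2$ is zero, since $I$ is even. Letting $x\to a$ would give
$I(a-a')=I(0)$ for all $a,a'\in O$, contrary to (A2).

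We can therefore choose $a\in O$ such that $Y_0+I_a$ differs by a non-constant
function from both $Y_0+I_b$ and $Y_i+\ell I_b$. Subtract the equalities at $a$
and at $b$. The terms $\lb$ and $\lb'$ cancel, and we obtain
\[
\nu(\cdot,a)=\frac1\ell\nu'(\cdot,a)+\nu(\cdot,b)-\frac1\ell\nu'(\cdot,b)
+\text{constant}\qquad\text{on }\cO .
\]
The terms with $\nu'$ are absent if $\ell=N_i$. All the sheets in this identity
belong to systems with at most $N-1$ particles. Differentiating it and using the
induction hypothesis (b), we see that $\nu(\cdot,a)$ is equivalent to one of the
sheets on the right. By the choice of $a$, that sheet is $\nu'(\cdot,a)$.

Thus $N_i-\ell=N-1$, which forces $N_i=N$ and $\ell=1$. Moreover $Y_i-Y_0$ is
constant, so $i=0$ and $\nu(\cdot,a)=\nu'(\cdot,a)$. The equality at $a$ now
gives $\lb=\lb'$, and the equality at $b$ gives $\nu=\nu'$.
\end{proof}

Let $V$ be as in Lemma~\ref{distinct}. We call two distinct eigenspaces
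$\cE,\cE'$ of $H_N(V+Y_0)$ \emph{adjacent} if, for some admissible $b$, they are
coupled to the same eigenspace of $H_{N-1}(V+Y_0+I_b)$. If they are not
adjacent, expansion in these eigenspaces gives
$\la\Psi(b,\cdot),\Psi'(b,\cdot)\ra=0$ for all $\Psi\in\cE$, $\Psi'\in\cE'$ and
all admissible $b$. By Lemma~\ref{regular} this extends to all $b\in\Om'$.
Integrate it against $f(b)$, and use that $\cE$ and $\cE'$ are invariant under
$S_N$. For their projections $P$ and $P'$ we obtain
\begin{equation}\label{adjacent}
P\wh fP'=0\quad\text{for all $f\in L^\infty(\Om)$, if $\cE$ and $\cE'$ are not
adjacent.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{sheets}]
We argue by induction on $N$, so that Lemma~\ref{distinct} is available.

(a) Consider a sheet of a system $(N,Y_0)$. It is enough to examine its
eigenspace $\cE$ at one $V\in\cO$, which we choose as in Lemma~\ref{distinct}.
Let $\Psi\ne0$ belong to an irreducible component of $\cE$ for the permutations
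of $x_2,\dots,x_N$. Choose an admissible $b$ with $\Psi(b,\cdot)\ne0$. Then
$\Psi(b,\cdot)$ has a nonzero projection on some eigenspace $\cT$ of
$H_{N-1}(V+Y_0+I_b)$. This eigenspace is irreducible, so it has the type of the
chosen component.

Let $r$ be small. By Proposition~\ref{transfer} and Lemmas~\ref{crossing}(a)
and~\ref{flux}, $\Gamma^*\Gamma$ is a nonzero scalar on $\cE_r$. Hence $\cE$
embeds in $\Ind\cT$. By Lemma~\ref{branching}, $\cE$ is irreducible, unless
$N=2$ and $\cE$ is the sum of the trivial and the sign representations.

Let us exclude this case. The argument just given applies to every eigenspace of
$H_2(V+Y_0)$, so all the reducible ones have this form. Let $\cE$ be one of them,
and let $\cE'$ be adjacent to it through $b$ and $\cT$. The level $\cF_r$ has
dimension two, so the injective map $\Gamma:\cE_r\to\cF_r$ is bijective. By
Lemma~\ref{crossing}(c), $\cF_r$ satisfies \eqref{U}. Now consider the crossing
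of $\cF_r$ with $\cE'_r$, and its map $\Gamma'$. By Lemmas~\ref{crossing}(a)
and~\ref{flux}, $\Gamma'\Gamma'^*$ is a nonzero scalar. So $\Gamma'$ is onto,
and $\cE'$ is reducible too.

By \eqref{adjacent}, the projection on the sum of the reducible eigenspaces
commutes with every $\wh f$. Its range contains symmetric and antisymmetric
functions, so Lemma~\ref{central} shows that it is the identity. This
contradicts the simplicity of the ground state.

(b) Linear independence is an open condition. If (b) fails, some family of
pairwise inequivalent sheets $\lb^0,\dots,\lb^m$ has dependent densities at
every point of a ball. Take such a family with $m$ minimal. After shrinking the
ball, every proper subfamily has independent densities everywhere. By the
induction hypothesis one of the sheets, say $\lb^0$, belongs to a system with
$N$ particles. Replacing sheets by equivalent ones, we may assume that shifts
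which differ by a constant are equal.

The map $(\lb^1,\dots,\lb^m)$ is a submersion, and $d\lb^0$ vanishes on its
fibres. By the analytic inverse function theorem, an identity \eqref{R} holds on
a smaller ball. Choose $V$ in that ball as in Lemma~\ref{distinct}, applied to
the systems of these sheets. Choose an admissible $b$ and an eigenspace $\cT$
coupled to the eigenspace of $\lb^0$. For small $r$, Proposition~\ref{transfer}
and Lemma~\ref{crossing}(b) give $\Gamma=0$, whereas Lemma~\ref{flux} gives
$\Gamma\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-spec}]
Let $V\in\cU_m\cap(V_0+\cX)$. On a ball $\cO$ centred at $V$, the first $m$
distinct eigenvalues of $H_1,\dots,H_m$ are pairwise inequivalent sheets
$\lb^1,\dots,\lb^{m^2}$. Their eigenspaces are irreducible by
Proposition~\ref{sheets}(a).

By Proposition~\ref{sheets}(b), there are bounded functions $f_k$ such that
$\det(d\lb^j(f_k))$ is not identically zero on $\cO$. In particular the image of
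$(\lb^1,\dots,\lb^{m^2})$ has nonempty interior. So, for every nonzero
polynomial $p$, the function $p(\lb^1,\dots,\lb^{m^2})$ is not identically zero
either. By Lemma~\ref{reduction}(a), neither function vanishes on a whole
neighbourhood of $V$ in $V_0+\cX$.

It follows that the independence of these $m^2$ densities, and the condition
$p\ne0$, each define an open dense subset of $\cU_m\cap(V_0+\cX)$. We conclude
by Lemma~\ref{reduction}(b), intersecting over $m$ and over the nonzero
polynomials with rational coefficients.
\end{proof}

For eigenvalues below the essential spectrum no confinement is needed. The next
corollary is the density conjecture of \cite[Section 1.4]{Gar}, for $d\ge2$ and
for the interactions (A2).

\begin{corol}\label{garrigue}
Assume {\rm(A2)}. Let $\Om\subset\R^d$, $d\ge2$, be any connected open set, and
let $1<p<\infty$ with $p\ge d/2$. Consider $H_N(v)$ on antisymmetric functions,
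with $v\in(L^p+L^\infty)(\Om)$, and suppose that its $k$-th eigenvalue lies
below the essential spectrum. Then $v$ is a limit in $L^p+L^\infty$ of
potentials for which the $k$-th eigenvalue is simple and lies below the
essential spectrum.
\end{corol}

\begin{proof}
The hypothesis on $v$ is open, and the multiplicity of the $k$-th eigenvalue is
upper semicontinuous. After an arbitrarily small perturbation, we may assume
that this multiplicity is constant near $v$. After another one, we may assume
that $v$ is bounded. In terms of the min--max values $e_j$, with $e_0=-\infty$,
we then have $e_{j-1}<e_j=\dots=e_{j'}<e_{j'+1}$ near $v$, where
$j\le k\le j'$. Suppose that $j<j'$.

Choose a smooth connected open set $\omega\Subset\Om$ so large that the first
$j'+1$ antisymmetric Dirichlet eigenvalues on $\omega^N$ exceed
$e_1,\dots,e_{j'+1}$ by much less than the two gaps. As in \cite[Lemma 3.3]{MS},
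raise a wall around $\omega$: consider $v+z+s1_{\Om\setminus\omega}$, with
$z\in L^\infty(\omega)$ small and $s\ge0$. By monotonicity, the group
$e_j,\dots,e_{j'}$ stays isolated for all $s$. It does not split for small $s$,
so by analyticity it never splits.

As $s\to\infty$, these values converge to the Dirichlet eigenvalues on
$\omega^N$, since normalized sequences of bounded energy are precompact in $L^2$
and have their limits in $H^1_0(\omega^N)$. Hence, for every small $z$, some
eigenspace of $H_N(v+z)$ on $\omega^N$ contains two independent antisymmetric
functions. This contradicts Theorem~\ref{th-spec}(i) on $\omega$.
\end{proof}

\section{Generic controllability with a fixed controlled potential}
\label{s-control}

\subsection{The potential $W$ generically couples all eigenspaces of the same
type}

\begin{prop}\label{couplings}
Assume {\rm(A1)--(A3)}. Generically with respect to $V\in V_0+\cX$, for every
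$N$, the projections on any two distinct eigenspaces of $H_N(V)$ of the same
type satisfy $P\wh WP'\ne0$.
\end{prop}

\begin{proof}
For two sheets, the function $\tr(P\wh WP'\wh WP)$ is analytic. It is also
continuous under bounded almost everywhere convergence, by (A3). Arguing with
Lemma~\ref{reduction} as in the proof of Theorem~\ref{th-spec}, we only have to
show that two distinct sheets of $(N,0)$, of the same type $\mu$, cannot satisfy
\eqref{D} on a ball of $\cV$.

Suppose that they do. Choose $V$ in that ball as in Lemma~\ref{distinct}. We
also require that every identity \eqref{D} valid at $V$ between two eigenspaces
of $H_N(V)$ be valid near $V$. This only excludes the boundaries of countably
many zero sets. Call a pair of distinct eigenspaces of type $\mu$ \emph{dark} if
it satisfies \eqref{D} at $V$.

Let $\{\cE,\cE''\}$ be dark, and let $\cE'\ne\cE''$ be of type $\mu$ and
adjacent to $\cE$, through $b$ and $\cT$. We claim that $\{\cE',\cE''\}$ is
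dark. Work in the isotypic component of type $\mu$, with $r$ small. By
Lemma~\ref{flux}, both $\cE_r$ and $\cE'_r$ have nonzero maps $\Gamma$ into the
component $\cF_r^\mu$ of $\cF_r$. This component is irreducible by the branching
rule, so both maps are bijective. By Proposition~\ref{transfer}, \eqref{D} holds
for $(\cE_r,\cE''_r)$. The level $\cE''_r$ is isolated at both crossings. Two
applications of Lemma~\ref{crossing}(c) show that \eqref{D} holds for
$(\cF_r^\mu,\cE''_r)$, and then for $(\cE'_r,\cE''_r)$. Setting $t=0$ and
letting $r\to0$ proves the claim.

The adjacency graph on the eigenspaces of type $\mu$ is connected. Indeed,
$\wh f$ preserves types, so by \eqref{adjacent} the projection associated with a
connected component commutes with every $\wh f$. By Lemma~\ref{central} it is
the whole isotypic projection.

By the claim, the transposition of two adjacent eigenspaces maps dark pairs to
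dark pairs. Since the graph is connected, these transpositions generate all
finitely supported permutations. So every pair of type $\mu$ is dark. Then
$\wh W$ preserves each eigenspace of type $\mu$, and acts on it as a scalar by
Schur's lemma. Eigenfunctions are nonzero almost everywhere, so $\wh W$ is
almost everywhere constant. The same is then true of $W$, contrary to (A3).
\end{proof}

\subsection{Permutation symmetry is generically the only obstruction}

\begin{theorem}\label{th-control}
Assume {\rm(A1)--(A3)}, and let $U\subset\R$ contain $0$ and at least one other
point. Generically with respect to $V\in V_0+\cX$, the following holds. Let
$n\ge1$ and, for each $1\le N\le n$, let $\Upsilon_N$ be a unitary operator on
$L^2(\Om^N)$ commuting with $S_N$. Then there is a sequence of piecewise
constant controls $u_k:[0,T_k]\to U$ such that
\[
\mathbf U_N(u_k)\longrightarrow\Upsilon_N\quad\text{strongly, for every }
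1\le N\le n .
\]
\end{theorem}

\begin{proof}
Let $V$ satisfy the conclusions of Theorem~\ref{th-spec} and
Proposition~\ref{couplings}. The passage from such spectral conditions to
controllability is in the spirit of \cite{CMSB,BCCS}; we give a direct argument
which takes the symmetry into account.

Work on $\bigoplus_{N=1}^nL^2(\Om^N)$, and let $H$ be the direct sum of the
$H_N(V)$. Its eigenprojections $P_j$ are those of the individual summands. Let
$\mathcal G$ be the closure of the set of propagators in the unitary group, for
the strong topology. For $u\in U$ the operator $H+u\wh W$ has discrete spectrum,
so its unitary group returns arbitrarily close to the identity at arbitrarily
large times. Hence $\mathcal G$ contains $e^{is(H+u\wh W)}$ for all real $s$,
and is a group.

Let $\mathfrak g$ be the set of bounded self-adjoint $X$ such that
$e^{isX}\in\mathcal G$ for all $s$. By the Lie product formulas, it is a real
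vector space stable under $i[\cdot,\cdot]$. It is closed in norm and invariant
under conjugation by $\mathcal G$. The eigenvalues of $H$ are $\Q$-linearly
independent, so Kronecker's theorem gives $P_j\in\mathfrak g$ for all $j$.

Take $u\in U\setminus\{0\}$. The curve
$e^{is(H+u\wh W)}P_je^{-is(H+u\wh W)}$ lies in $\mathfrak g$. It is
differentiable in norm, because the range of $P_j$ is a finite-dimensional
subspace of the domain. Thus $i[\wh W,P_j]\in\mathfrak g$. Taking one and then
two brackets with $P_l$, $l\ne j$, we obtain
\[
P_l\wh WP_j+P_j\wh WP_l\in\mathfrak g,\qquad
i\big(P_l\wh WP_j-P_j\wh WP_l\big)\in\mathfrak g .
\]
By Schur's lemma and Proposition~\ref{couplings}, these operators and the $P_j$
span all the self-adjoint operators which preserve $N$, commute with the
permutations, and are supported on finitely many eigenspaces.

Write $\bigoplus_N\Upsilon_N=e^{iX}$, where $X$ is bounded and self-adjoint,
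preserves $N$ and commutes with the permutations. Put $\Pi_k=P_1+\dots+P_k$.
Then $e^{i\Pi_kX\Pi_k}$ belongs to $\mathcal G$ and converges strongly to
$e^{iX}$. Since the strong topology of the unitary group is metrizable, the
theorem follows.
\end{proof}

\begin{rem}
Under the assumptions of the theorem, \eqref{main} is generically approximately
controllable on the bosonic and on the fermionic subspace. This also holds in
the sense of density matrices, since strong convergence of unitary operators
implies convergence in trace norm of the conjugates of a trace class operator.
For $N=1$, $d\ge2$ and $\Om$ bounded, Proposition~\ref{couplings} removes the
absolute continuity of $W$ from \cite[Theorem 4.2]{MS}, and shows that the
coupling graph is complete.
\end{rem}

\begin{rem}
Exceptional traps exist. Take $\Om=\R^3$, $V_0=|x|^2$, the Coulomb interaction
and a nonzero linear $W$. The centre of mass separates, as in Kohn's theorem
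\cite{Kohn}, and the control has no effect on the relative motion.
Theorem~\ref{th-control} shows that a generic Schwartz perturbation of $V_0$
removes this obstruction for all $N$. Some assumption on the interaction is also
needed. If $I$ is constant, product states remain product states, and both
theorems fail for every $V$.
\end{rem}

\section{Conclusion}\label{s-concl}

Under assumptions (A1)--(A3), the two properties that Mason and Sigalotti proved
to be generic for one particle, non-resonance and coupling, are generic for any
number of interacting identical particles, up to the permutation symmetry. The
interaction and the controlled potential stay fixed, and only the one-body trap
varies.

Several cases are not covered. In dimension one a point has positive capacity,
so the probe is no longer a small perturbation. If $I$ is constant near the
origin but not on $\Om-\Om$, the conclusions seem plausible, but the proof of
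Lemma~\ref{distinct} need not give a dense set of admissible points. The
conjecture in \cite{Gar} is formulated for all nonnegative interactions in
$L^p+L^\infty$, whereas our analysis of the probe uses continuity. Finally, the
argument gives no lower bound on the gaps or on the couplings, and hence no
estimate of the control time.

\begin{thebibliography}{99}

\bibitem{Albert} J.~H. Albert, Genericity of simple eigenvalues for elliptic
PDE's, \emph{Proc. Amer. Math. Soc.} 48 (1975), 413--418.

\bibitem{Bar} J.~Bardeen, Tunnelling from a many-particle point of view,
\emph{Phys. Rev. Lett.} 6 (1961), 57--59.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion and M.~Sigalotti, A weak
spectral condition for the controllability of the bilinear Schr\"odinger
equation with application to the control of a rotating planar molecule,
\emph{Comm. Math. Phys.} 311 (2012), 423--455.

\bibitem{BGRS} U.~Boscain, J.-P. Gauthier, F.~Rossi and M.~Sigalotti,
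Approximate controllability, exact controllability, and conical eigenvalue
intersections for quantum mechanical systems, \emph{Comm. Math. Phys.} 333
(2015), 1225--1239.

\bibitem{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain,
Controllability of the discrete-spectrum Schr\"odinger equation driven by an
external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009),
329--349.

\bibitem{CH} M.~Chatzakou and B.~Helffer, Generic simplicity for self-adjoint
operators under bounded potential perturbations, arXiv:2605.31368.

\bibitem{CS} Y.~Chitour and M.~Sigalotti, Generic controllability of the
bilinear Schr\"odinger equation on 1-D domains: the case of measurable
potentials, preprint, 2016.

\bibitem{FG} D.~G. de Figueiredo and J.-P. Gossez, Strict monotonicity of
eigenvalues and unique continuation, \emph{Comm. Partial Differential Equations}
17 (1992), 339--346.

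\bibitem{Gar} L.~Garrigue, Some properties of the potential-to-ground state map
in quantum mechanics, \emph{Comm. Math. Phys.} 386 (2021); arXiv:2012.04054.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators},
Springer, 1966.

\bibitem{Kohn} W.~Kohn, Cyclotron resonance and de Haas--van Alphen oscillations
of an interacting electron gas, \emph{Phys. Rev.} 123 (1961), 1242--1244.

\bibitem{MS} P.~Mason and M.~Sigalotti, Generic controllability properties for
the bilinear Schr\"odinger equation, \emph{Comm. Partial Differential Equations}
35 (2010), 685--706; arXiv:0911.5650.

\bibitem{MoSh} E.~Morozov and E.~Shelukhin, Generic equivariant simplicity of
the spectrum of Laplace-type operators with finite symmetry, arXiv:2611.15832.

\bibitem{Ner} V.~Nersesyan, Global approximate controllability for Schr\"odinger
equation in higher Sobolev norms and applications, \emph{Ann. Inst. H.
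Poincar\'e Anal. Non Lin\'eaire} 27 (2010), 901--915.

\bibitem{vN} J.~von Neumann, Beweis des Ergodensatzes und des $H$-Theorems in
der neuen Mechanik, \emph{Z. Phys.} 57 (1929), 30--70.

\bibitem{PS} Y.~Privat and M.~Sigalotti, The squares of the Laplacian-Dirichlet
eigenfunctions are generically linearly independent, \emph{ESAIM Control Optim.
Calc. Var.} 16 (2010), 794--805.

\bibitem{RT} J.~Rauch and M.~Taylor, Potential and scattering theory on wildly
perturbed domains, \emph{J. Funct. Anal.} 18 (1975), 27--59.

\bibitem{Rei} P.~Reimann, Foundation of statistical mechanics under
experimentally realistic conditions, \emph{Phys. Rev. Lett.} 101 (2008), 190403.

\bibitem{Sagan} B.~E. Sagan, \emph{The Symmetric Group}, second edition,
Springer, 2001.

\bibitem{Simon} B.~Simon, Schr\"odinger semigroups, \emph{Bull. Amer. Math. Soc.}
7 (1982), 447--526.

\bibitem{Uh} K.~Uhlenbeck, Generic properties of eigenfunctions, \emph{Amer. J.
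Math.} 98 (1976), 1059--1078.

\bibitem{VGG} A.~M. Vershik, I.~M. Gel'fand and M.~I. Graev, Representations of
the group of diffeomorphisms, \emph{Russian Math. Surveys} 30 (1975), no.~6,
1--50.

\end{thebibliography}

\end{document}
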